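\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\title[Learning functions of many half-spaces]{Learning functions of polynomially many half-spaces in subexponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{68Q32, 52C35, 68W20}
\keywords{PAC learning, intersections of half-spaces, Forster transform}

\begin{document}

\begin{abstract}
We show that any Boolean function of $k$ half-spaces in $\rr^d$ can be PAC learned in time $2^{\tilde O(k^3\sqrt d)}$, with no margin and no assumption on the distribution. The best previous bound, due to Alman, Patel, and Servedio, is $2^{\sqrt d(\log d)^{O(k)}}$, which stops being subexponential before $k$ reaches $\log d$. Our bound is subexponential for $k\le d^{c}$ with any $c<1/6$. This is new even for intersections of half-spaces. The proof finds a large subset of a given set of points that $k$ unknown hyperplanes almost miss, using random half-spaces in a tensor product and the von Neumann entropy.
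\end{abstract}

\maketitle

\section{Introduction}

A \textit{function of $k$ half-spaces} is a map $f:\rr^d\to\{-1,1\}$ whose value at $x$ depends only on which of $k$ fixed half-spaces contain $x$. Examples include polyhedra with $k$ facets and neural networks of any depth whose first layer consists of $k$ threshold units. In the distribution-free PAC model, we receive independent examples $(x,f(x))$, with $x$ drawn from an unknown and arbitrary distribution. We must produce a hypothesis, of any form, that agrees with $f$ with probability at least $1-\varepsilon$. For $k=1$, linear programming solves the problem in polynomial time \cite{BEHW89}. For $k=2$, no polynomial-time algorithm is known, and exhaustive search takes time exponential in $d$.

Most algorithms for $k\ge2$ need additional hypotheses, such as a uniform or log-concave distribution \cite{KOS04,Vem10} or a margin \cite{KS08}. Patel and Vempala recently learned intersections of polynomially many half-spaces in time $2^{\tilde O(\sqrt d)}$, provided that the margin is at least inverse polynomial \cite{PV26}. In the other direction, there are strong lower bounds for intersections when $k$ grows, both for statistical query algorithms \cite{KS07} and under lattice assumptions \cite{Tie24}.

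The first algorithm that runs in time $2^{o(d)}$ without additional hypotheses is due to Alman, Patel, and Servedio \cite{APS26}. They proved that \textit{functions of $k$ half-spaces can be learned in time $2^{\sqrt d(\log d)^{O(k)}}$}. The bound is doubly exponential in $k$, so it is subexponential in $d$ only for $k=O(\log d/\log\log d)$. This leaves open whether a larger number of half-spaces can be learned in time $2^{o(d)}$. To our knowledge, the question was open even for an intersection of $\log d$ half-spaces.

Our aim is to answer it for polynomially many half-spaces. Throughout, logarithms are natural unless a base is shown, and
\[
\Lambda=k^3\sqrt d\,\log^5(2kd).
\]

\begin{theorem}\label{thm:main}
Functions of $k$ half-spaces in $\rr^d$ can be learned in the distribution-free PAC model, with error $\varepsilon$ and failure probability $\eta$, in time
\[
2^{O(\Lambda)}\cdot\operatorname{poly}\big(1/\varepsilon,\log(1/\eta)\big).
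\]
\end{theorem}

The time is $2^{\tilde O(\sqrt d)}$ when $k$ is polylogarithmic in $d$, and $2^{o(d)}$ when $k\le d^c$ with $c<1/6$. The exponent has to grow at least linearly with $k$, since for $k\le d$ these functions shatter $2^k$ points. Table \ref{tab:comparison} compares the bounds. We charge one unit of time for each arithmetic operation, comparison, square root, and sample of a uniform, Gaussian, or exponential variable. The bounds do not depend on the bit length of the examples.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Target & Hypothesis on the data & Time\\
\hline
\cite{KOS04} & any function & uniform on the cube & $d^{O(k^2)}$\\
\hline
\cite{PV26} & intersection, $k\le d^{O(1)}$ & margin $d^{-O(1)}$ & $2^{\tilde O(\sqrt d)}$\\
\hline
\cite{APS26} & any function & none & $2^{\sqrt d(\log d)^{O(k)}}$\\
\hline
Theorem \ref{thm:main} & any function & none & $2^{\tilde O(k^3\sqrt d)}$\\
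\hline
\end{tabular}
\medskip
\caption{Learning $k$ half-spaces in $\rr^d$ to constant accuracy.}
\label{tab:comparison}
\end{table}

Theorem \ref{thm:main} follows from a statement about unlabeled points. A classic result of Yao and Yao splits a continuous measure in $\rr^d$ into $2^d$ equal parts so that every hyperplane avoids the interior of one of them \cite{YY85}. We need much larger parts and several hyperplanes at once, but we can tolerate a few points on the wrong side.

\begin{theorem}\label{thm:region}
There is a randomized algorithm that, given $k$ and $m$ points in $\rr^d$, outputs a region $\Omega\subset\rr^d$ in time $2^{O(\Lambda)}\operatorname{poly}(m)$. For any $k$ half-spaces, the following two properties hold together with probability at least $2^{-O(\Lambda)}$:
\begin{itemize}
\item $\Omega$ contains at least $2^{-O(\Lambda)}m$ of the points, and
\item at least $99\%$ of the points in $\Omega$ belong to exactly the same half-spaces among the $k$.
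\end{itemize}
The region comes from a fixed family of VC dimension $2^{O(\Lambda)}$, and membership in it can be tested in time $2^{O(\Lambda)}$.
\end{theorem}

The outer layer of the proof follows \cite{APS26}. We create margins with Forster transforms \cite{For02,DTK23}, cut out a region with Gaussian vectors that happen to correlate with the unknown normals, and finish by boosting. Gaussian cuts at the scale $2^{-\sqrt d}$ also appear in Rothvoss's proof of Lovett's bound for the log-rank problem \cite{Lov16,Rot14}.

The difficulty is that the cuts interfere. A cut made for one half-space can select precisely the points that lie very close to the boundary of another. If every cut is made strong enough to survive all later ones, the cost grows geometrically with $k$. We instead make one cut for all the half-spaces, and we extract information from the interference when it happens. If the selected points are close to an unknown hyperplane, their second moments constrain its normal vector. Either this constraint lets us improve the margin of most points, or the selected points have atypical second moments and can be used to lower an entropy. Both kinds of progress can occur only $\tilde O(k)$ times. This dichotomy is a quantitative relative of Nisan and Wigderson's observation that a block of zeros splits the rank of a matrix \cite{NW95}.

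We begin in Section \ref{sec:tilt} with a lemma that concentrates several functions at once. Section \ref{sec:tools} contains the linear algebra, and Section \ref{sec:caps} defines the random cuts. In Section \ref{sec:algorithm} we construct and analyze the main procedure. We deduce both theorems in Section \ref{sec:learning}.

\section{Simultaneous concentration}\label{sec:tilt}

Exponential reweighting is a known way to reduce variance \cite{Eld20}, and polynomial reweighting plays a similar role in \cite{BKS17}. We need a version with exponential tails in which the size of each coefficient does not depend on the number of functions.

\begin{lemma}\label{lem:tilt}
Let $R$ be a nonempty finite set, let $\varphi_1,\ldots,\varphi_j:R\to[-1,1]$, and let $0<a\le1$ and $\tau>0$. There are numbers $\lambda_1,\ldots,\lambda_j$ with $|\lambda_i|\le\tau\log(3/a)$ and a set $B\subset R$ with the following properties.
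\begin{itemize}
\item The probability measure $\mu$ on $R$ proportional to $\exp(\sum_i\lambda_i\varphi_i)$ satisfies $\mu(B)\le 2je^{-a\tau/64}$.
\item For each $i$, one of the three inequalities $\varphi_i\ge a/2$, $\varphi_i\le -a/2$, $|\varphi_i|\le 2a$ holds on all of $R\setminus B$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the functions
\[
\Phi(\lambda)=\log\Big(\frac1{|R|}\sum_{x\in R}\exp\Big(\sum_i\lambda_i\varphi_i(x)\Big)\Big),\qquad \psi(t)=a\tau\cosh(t/\tau).
\]
Since $\Phi(\lambda)\le\sum_i|\lambda_i|$, the function $\sum_i\psi(\lambda_i)-\Phi(\lambda)$ has a global minimum on $\rr^j$. Let $\lambda$ be a point where it is attained.

Fix $i$ and let $b=\ee_\mu\varphi_i$. The $i$-th partial derivative vanishes at $\lambda$, so $b=a\sinh(\lambda_i/\tau)$. As $|b|\le1$, we obtain $|\lambda_i|\le\tau\log(3/a)$. Let
\[
s=a\cosh(\lambda_i/\tau)=\sqrt{a^2+b^2}.
\]
We compare $\lambda$ with $\lambda+\xi\tau e_i$, where $|\xi|\le1$. Minimality gives
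\begin{align*}
\log\ee_\mu e^{\xi\tau(\varphi_i-b)}&=\Phi(\lambda+\xi\tau e_i)-\Phi(\lambda)-\xi\tau b\\
&\le\psi(\lambda_i+\xi\tau)-\psi(\lambda_i)-\xi\tau b\\
&=\tau s(\cosh\xi-1)+\tau b(\sinh\xi-\xi)\\
&\le\tau s\big(e^{|\xi|}-1-|\xi|\big)\le\tau s\xi^2.
\end{align*}
By Markov's inequality with $\xi=\pm1/8$, the set $B_i=\{x:|\varphi_i(x)-b|>s/4\}$ satisfies
\[
\mu(B_i)\le2e^{\tau s/64-\tau s/32}\le 2e^{-a\tau/64}.
\]

If $|b|\ge a$, then $s/4\le|b|/2$. In this case, outside of $B_i$ the function $\varphi_i$ has the sign of $b$ and absolute value at least $a/2$. If $|b|<a$, then $s\le\sqrt2a$, and $|\varphi_i|\le2a$ outside of $B_i$. We take $B=B_1\cup\ldots\cup B_j$.
\end{proof}

\section{Frames and second moments}\label{sec:tools}

From now on we work with hyperplanes through the origin of $\rr^n$, where $n=d+1\ge2$. All sets of points are finite and do not contain the origin. The normal vectors $v,v_1,\ldots,v_k$ are unknown to the algorithm, and none of them is orthogonal to any of the points.

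\begin{definition}[Frame]
A frame for a nonempty set $S\subset\rr^n$ is a linear isomorphism $A:V\to\rr^r$, where $V$ is a linear subspace that contains $S$. For $x\in S$ and a nonempty set $C\subset S$ we write
\[
x^A=\frac{Ax}{\|Ax\|},\qquad \rho^A(C)=\frac1{|C|}\sum_{x\in C}x^A(x^A)^{\top}.
\]
Given a normal vector $v$, let $w\in\rr^r$ be the vector such that $\langle w,Ax\rangle=\langle v,x\rangle$ for all $x\in V$, and let $v^A=w/\|w\|$. The margin of $x$ in this frame is
\[
\varphi^A(x)=\langle v^A,x^A\rangle.
\]
\end{definition}

The margin is a nonzero number in $[-1,1]$ with the same sign as $\langle v,x\rangle$. The matrix $\rho^A(C)$ is positive semidefinite and has trace one. The average of $(\varphi^A)^2$ over $C$ is $(v^A)^{\top}\rho^A(C)v^A$.

We obtain our first frames from the algorithmic Forster transform of Diakonikolas, Tzamos, and Kane. Their result \cite[Theorem 1.5]{DTK23}, with accuracy $1/2$, implies the following. \textit{Given a set $S$ of $m$ nonzero vectors in $\rr^r$, a randomized algorithm with $\operatorname{poly}(m,r)$ arithmetic operations finds, with high probability, either an invertible matrix $A$ with $\rho^A(S)\succeq I/(2r)$, or a proper subspace $V'$ with $|S\cap V'|>(m/r)\dim V'$.}

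\begin{lemma}\label{lem:forster}
Given a nonempty set $C\subset\rr^n$, with $\operatorname{poly}(|C|,n)$ operations and with probability at least $1/2$ we can find a subspace $V$ and a frame $A:V\to\rr^r$ for $C\cap V$ with the following properties. We have $|C\cap V|\ge|C|/n$, and for each normal vector at least $|C|/(4n)$ points of $C\cap V$ satisfy $|\varphi^A|\ge1/(2\sqrt n)$.
\end{lemma}

\begin{proof}
We apply the algorithm above, and each time it returns a subspace we apply it again to the points in that subspace. This ends with a subspace $V$ of dimension $r\ge1$ such that $|C\cap V|\ge(r/n)|C|$, and a frame such that $\rho^A(C\cap V)\succeq I/(2r)$. The average of $(\varphi^A)^2$ over $C\cap V$ is at least $1/(2r)$, and $(\varphi^A)^2\le1$. Therefore $(\varphi^A)^2\ge1/(4r)$ for at least $|C\cap V|/(4r)\ge|C|/(4n)$ points.
\end{proof}

Next we describe how a set of points with small margins can be used to change the frame. This is a rescaling in the spirit of Dunagan and Vempala \cite{DV04}.

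\begin{definition}[Update]\label{def:update}
Let $A$ be a frame for $S$, let $C\subset S$ be nonempty, and let
\[
H=I+128n\,\rho^A(C).
\]
The update of $A$ by $C$ is the frame $A'=MA$, where $M$ is a square matrix with $M^{\top}M=H^{-1}$. A point $x\in S$ is short if $\|A'x\|^2\le\|Ax\|^2/8$, and long otherwise. We say that $C$ is thin in $S$ for the frame $A$ if
\[
\tr\big(H^{-1}\rho^A(S)\big)>1/64.
\]
\end{definition}

None of these notions involves the normal vector, so the algorithm can compute them. The next two lemmas are the two sides of the dichotomy from the introduction.

\begin{lemma}\label{lem:update}
Suppose that $C$ is not thin in $S$ for $A$, and that the average of $(\varphi^A)^2$ over $C$ is at most $1/(128n)$. Let $A'$ be the update of $A$ by $C$. Then at most $|S|/8$ points of $S$ are long, and
\[
\left(\frac{\varphi^A(x)}{\varphi^{A'}(x)}\right)^2\le
\begin{cases}1/4&\text{if $x$ is short,}\\ 2&\text{if $x$ is long.}\end{cases}
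\]
\end{lemma}

\begin{proof}
The ratio $\|A'x\|^2/\|Ax\|^2=(x^A)^{\top}H^{-1}x^A$ is at most $1$. Its average over $S$ is $\tr(H^{-1}\rho^A(S))\le1/64$, so Markov's inequality bounds the number of long points.

If $w$ represents the normal vector in the frame $A$, then $w'=(M^{\top})^{-1}w$ represents it in the frame $A'$. We have
\[
\frac{\|w'\|^2}{\|w\|^2}=(v^A)^{\top}Hv^A=1+128n\,(v^A)^{\top}\rho^A(C)v^A\le2.
\]
Since $\varphi^A(x)=\langle v,x\rangle/(\|w\|\|Ax\|)$, and similarly for $A'$, the square of $\varphi^A(x)/\varphi^{A'}(x)$ is at most $2\|A'x\|^2/\|Ax\|^2$.
\end{proof}

The von Neumann entropy of a positive semidefinite matrix $\rho$ of trace one is $\Ent(\rho)=-\tr(\rho\log\rho)$. For matrices of size at most $n$, it lies in $[0,\log n]$. We use the quantum Pinsker inequality \cite[Chapter 5]{Wat18}, which says that the relative entropy $D(\rho\|\rho')=\tr(\rho\log\rho-\rho\log\rho')$ is at least $\frac12\|\rho-\rho'\|_1^2$. In particular,
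\begin{equation}\label{eq:pinsker}
D(\rho\|\rho')\ge2\big(\tr(\Theta\rho')-\tr(\Theta\rho)\big)^2\qquad\text{whenever }0\preceq\Theta\preceq I.
\end{equation}
Using this entropy to bound a number of conditioning steps is common in quantum information theory, see for example \cite{BH13}.

\begin{lemma}\label{lem:entropy}
Let $A$ be a frame for $S$, and let $P_1,\ldots,P_q$ be a partition of $S$ into nonempty sets. Let $\theta$ be the fraction of $S$ covered by the parts that are thin in $S$ for $A$. Then
\[
\sum_{l=1}^q\frac{|P_l|}{|S|}\Ent\big(\rho^A(P_l)\big)\le\Ent\big(\rho^A(S)\big)-2^{-13}\theta.
\]
\end{lemma}

\begin{proof}
The matrix $\rho^A(S)$ is the average of the matrices $\rho^A(P_l)$ with weights $|P_l|/|S|$. Therefore
\[
\Ent\big(\rho^A(S)\big)-\sum_l\frac{|P_l|}{|S|}\Ent\big(\rho^A(P_l)\big)=\sum_l\frac{|P_l|}{|S|}D\big(\rho^A(P_l)\,\big\|\,\rho^A(S)\big).
\]
Every term on the right is nonnegative. Let $P$ be a thin part, let $t_1,\ldots,t_r$ be the eigenvalues of $\rho^A(P)$, and let $H=I+128n\,\rho^A(P)$. We have
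\[
\tr\big(H^{-1}\rho^A(P)\big)=\sum_{i=1}^r\frac{t_i}{1+128nt_i}\le\frac1{128},\qquad\tr\big(H^{-1}\rho^A(S)\big)>\frac1{64}.
\]
Inequality \eqref{eq:pinsker} with $\Theta=H^{-1}$ gives $D(\rho^A(P)\|\rho^A(S))\ge2/128^2=2^{-13}$.
\end{proof}

\section{Random half-spaces in a tensor product}\label{sec:caps}

We fix the following parameters for the rest of the paper:
\begin{gather*}
a=\frac1{32\sqrt n},\qquad\gamma=\frac a2,\qquad\delta=\frac1{256n},\\
\tau=\frac{64}{a}\log\frac{8k}{\delta},\qquad T=\tau\log\frac3a,\qquad p=e^{-7kT}.
\end{gather*}
In particular, $\log(1/p)=O(k\sqrt n\log^2(kn))$.

Let $1\le j\le k$, and let $A_1,\ldots,A_j$ be frames for a set $R$. We write $\varphi_i$ for the margin with respect to $v_i$ in the frame $A_i$. We call a nonempty set $C\subset R$ \textit{settled} if there are signs $s_1,\ldots,s_j\in\{-1,1\}$ such that at least $(1-\delta)|C|$ of its points satisfy $s_i\varphi_i\ge\gamma$ for all $i$. We call $C$ \textit{good} for $R$ if $|C|\ge p|R|$ and one of the following holds:
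\begin{itemize}
\item $C$ is settled, or
\item for some $i$, the average of $\varphi_i^2$ over $C$ is at most $1/(128n)$.
\end{itemize}

To find good sets, we treat the $j$ normal vectors as a single linear functional on $\rr^n\otimes\rr^j$. Such lifts are the basis of Sarkaria's proof of Tverberg's theorem \cite{Sar92}, and Sober\'on uses one to encode the half-spaces of a multi-class classifier as a single half-space \cite{Sob24}. We regard the target space of each frame as a coordinate subspace of $\rr^n$. For a nonzero $x$ in the domains of all the frames, let
\[
X(x)=\sum_{i=1}^j x^{A_i}\otimes e_i.
\]
The squared norm of this vector is $j$.

\begin{definition}[Random cap]
Let $G$ be a standard Gaussian vector in $\rr^n\otimes\rr^j$, and let $\zeta$ be an independent exponential variable with mean one. The random cap of the frames $A_1,\ldots,A_j$ is the set
\[
K=\big\{x:\sqrt T\,\langle G,X(x)\rangle+\zeta\ge2jT\big\}.
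\]
\end{definition}

\begin{lemma}\label{lem:cap}
With probability at least $p$, the set $K\cap R$ is good for $R$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:tilt} to the margins, and obtain $\lambda$, $\mu$, and $B$ with $|\lambda_i|\le T$ and $\mu(B)\le\delta/4$. Let
\[
W=\sum_{i=1}^j\lambda_i\,v_i^{A_i}\otimes e_i,\qquad u(x)=\langle W,X(x)\rangle=\sum_{i=1}^j\lambda_i\varphi_i(x).
\]
We have $\|W\|^2\le jT^2$ and $|u(x)|\le jT$.

Let $\pp'$ be the probability measure under which the mean of $G$ is $W/\sqrt T$ and nothing else changes, and let $\ee'$ be its expectation. Under $\pp'$, the variable $Y=\sqrt T\langle G,X(x)\rangle$ is Gaussian with mean $u(x)$ and variance $jT$. Integrating over $\zeta$, we get
\[
\pp'(x\in K)=\ee'\min\{1,e^{Y-2jT}\}.
\]
This is at most $\ee'e^{Y-2jT}=e^{u(x)-3jT/2}$. It is at least
\[
\ee'\big[e^{Y-2jT}\,\mathbf 1_{\{Y\le2jT\}}\big]=e^{u(x)-3jT/2}\,\pp'(Y+jT\le2jT)\ge\tfrac12e^{u(x)-3jT/2}.
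\]

Let $C=K\cap R$ and $\kappa=\sum_{x\in R}e^{u(x)-3jT/2}$. The two bounds show that $\ee'|C|\ge\kappa/2$ and $\ee'|C\cap B|\le\kappa\mu(B)\le\kappa\delta/4$. The variable $F=|C|-|C\cap B|/\delta$ therefore satisfies
\[
\ee'F\ge\kappa/4\ge e^{-5jT/2}|R|/4\ge2e^{-3jT}|R|.
\]
Since $F\le|R|$, the event $E=\{F\ge e^{-3jT}|R|\}$ has $\pp'(E)\ge e^{-3jT}$. The density of $\pp'$ with respect to $\pp$ has second moment $e^{\|W\|^2/T}\le e^{jT}$ under $\pp$. By the Cauchy--Schwarz inequality,
\[
\pp(E)\ge\pp'(E)^2e^{-jT}\ge e^{-7jT}\ge p.
\]

When $E$ occurs, we have $|C|\ge p|R|$ and $|C\cap B|\le\delta|C|$. If for every $i$ one of the inequalities $\varphi_i\ge\gamma$, $\varphi_i\le-\gamma$ holds on $R\setminus B$, then $C$ is settled. Otherwise, there is an $i$ such that $|\varphi_i|\le2a$ on $R\setminus B$. The average of $\varphi_i^2$ over $C$ is then at most $4a^2+\delta=1/(128n)$.
\end{proof}

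\section{Construction of a settled set}\label{sec:algorithm}

In this section we start with a set $S$ in which a few points are far from all of the first $j$ hyperplanes, and we find a large settled subset. We need four more parameters:
\begin{gather*}
U=\lceil\log_2(40n\gamma^{-2k})\rceil,\qquad N_1=\lceil2^{15}(k+U)\log n\rceil,\\
N=N_1\lceil\log_2(40n)\rceil,\qquad Q=\lceil p^{-3}\rceil.
\end{gather*}
We have $U=O(k\log n)$ and $N=O(k\log^3n)$. The crude bounds $N+U\le(2048nk)^6$ and $p\le(2048nk)^{-100}$ give
\begin{equation}\label{eq:small}
2(N+U)p\le\frac1{40n}.
\end{equation}

The procedure draws random caps and peels off the large ones that are thin. Once half of $S$ has been peeled off, it moves to the part that contains a point $z$ chosen at random in the beginning. It cannot recognize a good set, because it does not know the normal vectors. Instead, it guesses in advance when good sets will appear and what to do with them. A \textit{script} is a function $\sigma$ from a subset of $\{1,\ldots,Q\}$ with at most $U$ elements to $\{\mathrm{stop},1,\ldots,j\}$. The number of scripts is at most $((k+1)Q+1)^U$. The details are in Algorithm \ref{alg:refine}, which also fails if an instruction is applied to an empty set $C$.

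\begin{algorithm}[ht]
\caption{Finding a settled set}\label{alg:refine}
\begin{algorithmic}[1]
\Procedure{Settle}{set $S$, frames $A_1,\ldots,A_j$}
\State Choose a script $\sigma$ and a point $z\in S$, uniformly and independently.
\State Set $R\gets S$ and $\mathcal P\gets\emptyset$.
\For{$t=1,\ldots,Q$}
  \State Draw a new random cap $K$ of the current frames, and set $C\gets K\cap R$.
  \If{$\sigma(t)=\mathrm{stop}$}
     \State \Return $C$ and the current frames.
  \ElsIf{$\sigma(t)=i\in\{1,\ldots,j\}$}\Comment{update}
     \State Replace $A_i$ by its update by $C$.
     \State Divide $S$ into short and long points for this update.
     \State Replace $S$ by the part that contains $z$. Set $R\gets S$ and $\mathcal P\gets\emptyset$.
  \ElsIf{$|C|\ge p|R|$ and $C$ is thin in $S$ for some $A_i$}
     \State Add $C$ to $\mathcal P$ and set $R\gets R\setminus C$.
     \If{$|R|\le|S|/2$}\Comment{split}
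        \State Replace $S$ by the member of $\mathcal P\cup\{R\}$ that contains $z$.
        \State Set $R\gets S$ and $\mathcal P\gets\emptyset$.
     \EndIf
  \EndIf
\EndFor
\State \Return failure.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:settle}
Let $A_1,\ldots,A_j$ be frames for a set $S_0$, and suppose that
\[
Z=\{x\in S_0:|\varphi_i(x)|\ge\gamma\text{ for all }i\le j\}
\]
has at least $|S_0|/(8n)$ points. With probability at least $(40n)^{-1}((k+1)Q+1)^{-U}$, Algorithm \ref{alg:refine} returns a set of at least $(p/2)^{N+U+1}|S_0|$ points that is settled for the returned frames.
\end{theorem}

To prove this, we study a \textit{guided run}, in which the script is replaced by an observer who knows the normal vectors. The observer gives an instruction exactly when $C$ is good for $R$ and is not thin in $S$ for any of the frames. If $C$ is settled, the instruction is to stop. Otherwise, it is the first index $i$ for which the average of $\varphi_i^2$ over $C$ is at most $1/(128n)$. The guided run has no limit on the number of caps. It ends when it stops, when it completes its $U$-th update, or when it completes its $N$-th split.

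The \textit{history} of the run consists of the caps, frames, and sets produced so far. It does not include $z$. The variables $G$ and $\zeta$ of each cap are independent of $z$, and $z$ is only used to choose a part of a partition of $S$. Therefore, conditionally on the history, $z$ is uniform in the current set $S$. In particular, at each split and each update, a part $P$ is chosen with conditional probability $|P|/|S|$.

\begin{lemma}\label{lem:few-updates}
The probability that $z\in Z$ and the guided run makes $U$ updates is at most $1/(40n)$.
\end{lemma}

\begin{proof}
We assign the factor $1/4$ to an update if the short part is chosen, and the factor $2$ if the long part is chosen. Let $\Pi_l$ be the product of the factors of the first $l$ updates, and let $\Pi_l=0$ if the run makes fewer than $l$ updates. Each factor is determined by the history, and every update in the guided run satisfies the hypotheses of Lemma \ref{lem:update}. The conditional expectation of each new factor is therefore at most $1/4+2/8=1/2$. This implies that $\ee\,\Pi_U\le2^{-U}$.

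Suppose that $z\in Z$ and that $U$ updates are made. Denote by $\varphi_i$ the margins in the initial frames and by $\varphi_i'$ those in the final frames. The point $z$ is always in the chosen part, so Lemma \ref{lem:update} gives
\[
\Pi_U\ge\prod_{i=1}^j\left(\frac{\varphi_i(z)}{\varphi_i'(z)}\right)^2\ge\gamma^{2k}.
\]
By Markov's inequality, this has probability at most $2^{-U}\gamma^{-2k}\le1/(40n)$.
\end{proof}

\begin{lemma}\label{lem:few-splits}
The probability that the guided run makes $N$ splits is at most $1/(40n)$.
\end{lemma}

\begin{proof}
The quantity $\Psi=\sum_{i=1}^j\Ent(\rho^{A_i}(S))$ is determined by the history, lies in $[0,k\log n]$, and changes only at splits and updates.

At a split, at least half of $S$ is covered by parts that are thin for some frame. Adding the inequalities of Lemma \ref{lem:entropy} for the $j$ frames, we see that $\Psi$ decreases by at least $2^{-14}$ in conditional expectation. At an update of $A_i$, the $i$-th term increases by at most $\log n$. By Lemma \ref{lem:entropy}, the other terms do not increase in conditional expectation.

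There are at most $U$ updates. Therefore, given any history, the expected number of further splits is at most $2^{14}(k+U)\log n\le N_1/2$. The conditional probability of $N_1$ further splits is then at most $1/2$. We apply this at the start and after the splits numbered $N_1,2N_1,\ldots$, and conclude that $N$ splits occur with probability at most $2^{-N/N_1}\le1/(40n)$.
\end{proof}

\begin{lemma}\label{lem:size-time}
Each of the following events has probability at most $1/(40n)$ in the guided run.
\begin{itemize}
\item Some split or update replaces $S$ by a set with fewer than $p|S|/2$ points.
\item More than $Q$ caps are drawn.
\end{itemize}
\end{lemma}

\begin{proof}
Whenever a cap is drawn we have $|R|>|S|/2$, so every member of $\mathcal P$ has more than $p|S|/2$ points. At a split, only the part $R$ can have fewer than $p|S|/2$ points. At an update, at most one of the two parts can be that small. In both cases a small part is chosen with conditional probability at most $p/2$. There are at most $N+U$ splits and updates in total, so \eqref{eq:small} gives the first claim.

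The splits and updates divide the run into at most $N+U$ intervals. If a cap gives a good set and is not the last cap of its interval, then this set is thin for some frame and is added to $\mathcal P$. Before the last cap of an interval, the members of $\mathcal P$ cover less than half of $S$, so there are fewer than $1/p$ of them. Each interval therefore has at most $2/p$ good sets.

By Lemma \ref{lem:cap}, each cap gives a good set with conditional probability at least $p$. Hence the expected number of caps is at most $2(N+U)/p^2$. Markov's inequality and \eqref{eq:small} give the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:settle}]
The point $z$ is in $Z$ with probability at least $5/(40n)$. We remove the four events bounded in Lemmas \ref{lem:few-updates}, \ref{lem:few-splits}, and \ref{lem:size-time}. On the remaining event, which has probability at least $1/(40n)$, the guided run ends within $Q$ caps and makes fewer than $U$ updates and fewer than $N$ splits. It must have ended with the instruction to stop. It therefore returns a settled set $C$, and
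\[
|C|\ge p|R|\ge(p/2)|S|\ge(p/2)^{N+U+1}|S_0|.
\]

On this event, the instructions of the observer form a script, which is determined by $z$ and the sequence of pairs $(G,\zeta)$. If $\sigma$ is this script, Algorithm \ref{alg:refine} coincides with the guided run. Since $\sigma$ is uniform and independent of those variables, the result follows from the bound on the number of scripts.
\end{proof}

\section{Learning functions of half-spaces}\label{sec:learning}

We now add the half-spaces one at a time. Each application of Theorem \ref{thm:settle} settles all the previous half-spaces again, possibly with different signs. The parameters $\gamma$ and $\delta$ are the same at every step, so errors do not accumulate.

\begin{proof}[Proof of Theorem \ref{thm:region}]
We replace the $l$-th input point $x$ by $l\cdot(x,1)\in\rr^n$. This gives a set $C_0$ of $m$ distinct nonzero vectors, even if the input has repeated points. As the input is finite, for the $i$-th half-space we can choose $v_i\in\rr^n$ such that $\langle v_i,(x,1)\rangle$ is positive for the input points in that half-space and negative for the others.

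For $j=1,\ldots,k$ we do the following. We apply Lemma \ref{lem:forster} to $C_{j-1}$, and obtain a subspace $V_j$ and a frame $A_j$. Then we run Algorithm \ref{alg:refine} on $S_0=C_{j-1}\cap V_j$, with $A_j$ and the $j-1$ frames returned in the previous step. We call the returned set $C_j$. If any step fails, the output is the empty region.

Suppose that $C_{j-1}$ is settled for the first $j-1$ frames, which is no condition if $j=1$, and that Lemma \ref{lem:forster} succeeds. At least $|C_{j-1}|/(4n)$ points of $S_0$ have $|\varphi_j|\ge1/(2\sqrt n)\ge\gamma$. At most $\delta|C_{j-1}|$ of these have $|\varphi_i|<\gamma$ for some $i<j$. Since $1/(4n)-\delta\ge1/(8n)$, the hypothesis of Theorem \ref{thm:settle} holds. By induction, with probability at least
\[
(80n)^{-k}\big((k+1)Q+1\big)^{-kU}=2^{-O(\Lambda)},
\]
the set $C_k$ is settled for $k$ frames and
\[
|C_k|\ge n^{-k}(p/2)^{k(N+U+1)}m=2^{-O(\Lambda)}m.
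\]
For both estimates we used that $k(N+U)\log(1/p)=O(k^3\sqrt n\log^5(kn))$. Margins have the same signs as the products $\langle v_i,x\rangle$, and $\delta<1/100$. Therefore $99\%$ of $C_k$ lies in exactly the same half-spaces. The running time is $kQ\cdot\operatorname{poly}(m,n,k)$.

It remains to describe the region. The set $C_k$ is the intersection of $C_0$ with $O(kQ)$ sets. Each of them is a subspace $V_j$, a cap, a set of the form $\{\|A'x\|^2\le\|Ax\|^2/8\}$, or the complement of one of these. They are all invariant under multiplication by positive scalars. Let $\Omega$ be the set of $x\in\rr^d$ such that $(x,1)$ lies in all of them. The input points in $\Omega$ are those that correspond to $C_k$.

Each of these sets is described by $O(kn^2)$ real parameters. To test membership in a cap we need the sign of an expression with at most $k$ square roots. The sign of $s+t\sqrt b$ is determined by the signs of $s$, $t$, and $s^2-t^2b$. Eliminating the roots one at a time, we can perform the test with $2^{O(k)}\operatorname{poly}(n)$ arithmetic operations and comparisons. Goldberg and Jerrum proved that \textit{a family of sets described by $\ell$ real parameters, for which membership can be decided with $q$ arithmetic operations and comparisons, has VC dimension $O(\ell q)$} \cite{GJ95}. For our family of regions, both $\ell$ and $q$ are $2^{O(\Lambda)}$.
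\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\alpha=2^{-O(\Lambda)}$ be a lower bound for both the probability and the fraction of points in Theorem \ref{thm:region}. For a region $\Omega$, let $\chi_\Omega$ be $1$ on $\Omega$ and $-1$ elsewhere. Let $\mathcal H$ consist of the constants $\pm1$ and the functions $\pm\chi_\Omega$, where $\Omega$ ranges over the family in that theorem. The class $\mathcal H$ has VC dimension $2^{O(\Lambda)}$. By uniform convergence \cite{VC71}, for some $m=2^{O(\Lambda)}$ a sample of $m$ examples has the following property with probability at least $0.95$. For every $h\in\mathcal H$, the average of $fh$ over the sample is within $\alpha/4$ of $\ee[fh]$.

We draw such a sample and run the algorithm of Theorem \ref{thm:region} on it $\lceil3/\alpha\rceil$ times. With probability at least $0.95$, one of the regions $\Omega$ contains at least $\alpha m$ examples, and $f$ is constant on $99\%$ of these. The sample average of $f\cdot(1+\chi_\Omega)/2$ then has absolute value at least $3\alpha/4$. Therefore, for one of the four functions $h=\pm1,\pm\chi_\Omega$, the sample average of $fh$ is at least $3\alpha/4$.

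Among all the functions obtained in this way, we return the one with the largest sample average of $fh$. With probability at least $0.9$ it satisfies $\ee[fh]\ge\alpha/2$, so its error is at most $1/2-\alpha/4$. This works for every distribution and takes time $2^{O(\Lambda)}$.

Boosting converts a distribution-free weak learner into a learner with error $\varepsilon$ and failure probability $\eta$. The resulting time is polynomial in the time of the weak learner, the size and evaluation time of its hypotheses, the inverse of its advantage, $1/\varepsilon$, and $\log(1/\eta)$ \cite{Sch90,Fre95}. This gives the stated bound.
\end{proof}

The three factors of $k$ in $\Lambda$ come from the cost of one cap, the number of splits and updates in Algorithm \ref{alg:refine}, and the number of times we run it. We do not know whether the exponent $3$ can be lowered, or whether time $2^{o(d)}$ is possible for $k=d^c$ with every $c<1$. For constant $k$, our result does not improve the factor $\sqrt d$ in the exponent of \cite{APS26}.

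\end{document}
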